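# An Entropy Approach to Averaging with Deterministic State Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursion $X_{n+1}=X_n+a_nf(X_n,\xi_n)$ is studied when the noise comes from a deterministic system $\xi_{n+1}=T(X_n,\xi_n)$ which the iterates themselves steer. The data are piecewise $C^1$. The system obtained by freezing $X_n$ is assumed to have a dominated splitting, one side of which is uniformly contracted or expanded.

Take a constant gain $a$ and a bounded interval of slow time. Outside a set of initial conditions of volume $e^{-c/a}$, the iterates are close to a path driven by frozen invariant measures whose accumulated entropy is at least their accumulated volume expansion. If no invariant measure has more entropy than expansion, this selects the measures satisfying the entropy formula, and an averaging principle follows. Neither mixing nor smooth dependence of these measures on the state is used.

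The hypotheses are verified for sectional hyperbolic flows, among them the Lorenz equations near the classical parameters. They are also verified for Lozi maps in an explicit parameter range, and for piecewise $C^2$ expanding interval maps under a spectral condition on the break points whose threshold cannot be raised.

## 1. Introduction

This paper concerns the recursion

$$X_{n+1}=X_n+a_nf(X_n,\xi_n),\qquad \xi_{n+1}=T(X_n,\xi_n),\tag{1.1}$$

in which $f$ and $T$ may jump, and the continuous time system

$$\dot X=a\,g(X,\xi),\qquad \dot\xi=b(X,\xi).\tag{1.2}$$

Only the initial condition is random. For small gains, $X$ is expected to follow

$$\dot x=\int f(x,\xi)\,P^x(d\xi),\tag{1.3}$$

where $P^x$ describes the typical orbits of the frozen map $T(x,\cdot)$. For chaotic dynamics this should be the Sinai–Ruelle–Bowen (SRB) measure.

Kushner and Shwartz [1] derived (1.3) for Markov noise without a mixing condition. They showed that limits of occupation measures are invariant for the frozen chain. A unique invariant measure then gives the ODE, and several give a differential inclusion. For chaotic $T$ this inclusion is much too large, since every periodic orbit contributes to it. The question is which invariant measures actually occur under feedback. Properties of almost every frozen orbit do not answer it, because the coupled system can concentrate its mass on the exceptional ones.

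Anosov [2] treated fast systems which preserve a smooth measure. Kifer [3], [4] and Bakhtin [6] treated smooth expanding maps and Axiom A attractors, and [5] gives a second proof designed with less uniform systems in mind. Dolgopyat [7] treated smooth systems with a uniformly expanded bundle, and much finer results for expanding circle maps are in [8]. Nonuniformly expanding maps are handled in [9], but without feedback. We know of no earlier averaging theorem with feedback for the Lorenz attractor or for the maps of Section 4b.

We add one piece of information to the argument of [1]. Let $\nu_t$ be the limit occupation measure at slow time $t$, $h(\nu_t)$ its entropy, and $\varphi$ the logarithm of the Jacobian in the dominating directions. Under the splitting condition (A2.2) below, and apart from exponentially few initial conditions,

$$\int_0^t\big[h(\nu_s)-\nu_s(\varphi)\big]\,ds\ \ge\ 0\qquad\text{for every }t.\tag{1.4}$$

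For many chaotic attractors the integrand cannot be positive. It must then vanish, and this identifies $\nu_t$. Thus uniqueness of the invariant measure in [1] is replaced by uniqueness of the measure which satisfies the entropy formula. If the integrand can be positive, the system can save contraction and spend it later on an unstable state. This is the delayed loss of stability of [29], and (1.4) limits its duration.

Comparing volume with entropy is a familiar device for a single map. See Young [10], Keller [11], Catsigeras, Cerminara and Enrich [12], and Crovisier, Yang and Zhang [13], whose results include Lorenz attractors. Cowieson and Young [14] used entropy to identify zero noise limits. We borrow this device. The new points are that the slow directions can be joined to one side of the splitting, that discontinuities can be admitted, and that the estimate is uniform in the gains and in the length of the orbit.

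There are three limitations. In the Lorenz case, the exceptional set is measured in $(X_0,\xi_0)$ jointly. The right side of (1.3) is only shown to be continuous, so convergence is to its set of solutions. Decreasing gains are treated in Theorem 5 only when they are of order $1/n$.

Section 2 contains the limit theorems. Section 3 gives an entropy inequality for piecewise $C^\infty$ systems with no splitting. The applications, and two examples which mark the limits of the results, are in Section 4.

## 2. Limit Theorems with a Dominated Splitting

Write $z=(x,\xi)$. We let $f$ and $T$ depend on the gain, so that the time one map of (1.2) is included. The letters $C,c$ denote positive constants which may change from line to line.

**Some assumptions.**

**A2.1.** $H\subset\mathbb R^r$ and $S\subset\mathbb R^d$ are nonempty and compact, and each is the closure of its interior. $H\times S$ is a finite union of compact sets $K_i$, and $i(\cdot)$ is a Borel function with $z\in K_{i(z)}$. The functions $f_i(z,a)$ and $T_i(z,a)$ are $C^1$ near $K_i\times\{0\}$. For all small $a\ge0$ and all $z$, $T_{i(z)}(z,a)\in S$.

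With deterministic gains $a_n\ge 0$, the recursion is

$$z_{n+1}=F_{i_n}(z_n,a_n),\qquad i_n=i(z_n),\qquad F_i(z,a)=\big(x+af_i(z,a),\,T_i(z,a)\big).\tag{2.1}$$

Let $\tau$ be the first $n$ with $X_n\notin H$. If $\tau<\infty$, we replace $a_n$ by $0$ for $n\ge\tau-1$, so that the sequence continues in $H\times S$.

Put $Y=\{(z,i):z\in K_i\}$, and let $\theta$ be the shift on the compact metric space $Y^\infty$ of sequences $\omega=(z_n,i_n)_{n\ge0}$. A *frozen path* is a sequence with $z_{n+1}=F_{i_n}(z_n,0)$ for all $n$. Where several $K_i$ meet, it may use any of their indices. Let $\Omega$ be the compact set of frozen paths, and $\Omega_x$ the set of those with slow coordinate $x$. The function $f(\omega)=f_{i_0}(z_0,0)$ is continuous on $Y^\infty$.

Let $\mathcal M$ and $\mathcal M_x$ be the sets of $\theta$-invariant probability measures on $\Omega$ and $\Omega_x$. Write $h(\nu)$ for the entropy of $\theta$ under $\nu$. The entropy of a mixture of invariant measures is the corresponding integral of their entropies; this follows from Jacobs' theorem [15, Theorem 8.4].

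Set $A(\omega)=\partial_\xi T_{i_0}(z_0,0)$ and $B(\omega)=\partial_xT_{i_0}(z_0,0)$. A subscript on a matrix function denotes a product along the path, as in $A_n(\omega)=A(\theta^{n-1}\omega)\cdots A(\omega)$.

**A2.2.** There are proper subspaces $E(\omega)\subset\mathbb R^d$, of constant dimension and continuous in $\omega\in\Omega$, with $A(\omega)E(\omega)\subset E(\theta\omega)$. The induced map $\bar A(\omega):E(\omega)^\perp\to E(\theta\omega)^\perp$ is invertible. Put

$$e_n(\omega)=\|A_n(\omega)|_{E(\omega)}\|,\qquad \bar e_n(\omega)=\|\bar A_n(\omega)^{-1}\|.$$

For some $\rho<1$ we have $e_n\bar e_n\le C\rho^n$, and either **(a)** $e_n\le C\rho^n$, or **(b)** $\bar e_n\le C\rho^n$.

Define $\varphi=\log|\det\bar A|$, and extend it continuously to $Y^\infty$.

**A2.3.** $h(\nu)\le\nu(\varphi)$ for every $x\in H$ and $\nu\in\mathcal M_x$.

**Remarks on the assumptions.** Both (A2.2) and (A2.3) concern only the frozen system. Case (a) asks for no expansion, and it holds with $E=\{0\}$ whenever $A$ is invertible. In smooth examples, (A2.3) comes from Ruelle's inequality. By disintegration over $x$, it extends to all of $\mathcal M$.

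For a Borel set $V$ of initial points, let $|V|$ be its volume in case (a). In case (b), let $|V|$ be the supremum over $x$ of the volume of $\{\xi:(x,\xi)\in V\}$. "Almost every" refers to $|\cdot|$. So in case (b) the results hold for each fixed $X_0$.

If $\omega$ is the path produced by (2.1), define

$$Q_N=\frac1N\sum_{n<N}\delta_{\theta^n\omega}.$$

Distances between measures are taken in a metric for weak convergence.

**Theorem 1.** *Assume (A2.1) and (A2.2). There are $a_*>0$ and a compact set*

$$\mathcal E\subset\{\nu\in\mathcal M:\ h(\nu)\ge\nu(\varphi)\}$$

*with the following property. For each $\varepsilon>0$ there are $c,\bar a>0$ such that, if $a_n\le a_*$ for all $n$ and $a_n\le\bar a$ for $n\ge n_0$, then*

$$\big|\{\tau>N,\ \operatorname{dist}(Q_N,\mathcal E)\ge\varepsilon\}\big|\le Ce^{-cN},\qquad N\ge1.\tag{2.2}$$

*For a given system, $C$ depends only on $\varepsilon$ and $n_0$.*

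Two lemmas are needed. The first incorporates the slow directions into the splitting. The derivative of the full frozen map is

$$G(\omega)=\begin{pmatrix}I&0\\B(\omega)&A(\omega)\end{pmatrix}.$$

**Lemma 2.** *Assume (A2.1) and (A2.2). There are projections $\Pi(\omega)$ of $\mathbb R^{r+d}$, continuous on $\Omega$, with $G(\omega)\ker\Pi(\omega)\subset\ker\Pi(\theta\omega)$. The restriction $M(\omega)$ of $\Pi(\theta\omega)G(\omega)$ to the range of $\Pi(\omega)$ satisfies $|\det M|=e^{\varphi}$ and*

$$\|G_n|_{\ker\Pi}\|\,\|M_n^{-1}\|\le C(n+1)\rho^n.\tag{2.3}$$

*In case (b), the range of $\Pi$ lies in $\{0\}\times\mathbb R^d$.*

**Proof.** Let $\bar B(\omega)$ be $B(\omega)$ followed by orthogonal projection on $E(\theta\omega)^\perp$.

In case (a), let $\Pi$ be the orthogonal projection on $\mathbb R^r\times E^\perp$. Then $M$ is block triangular with diagonal blocks $I$ and $\bar A$. The lower left block of $M_n^{-1}$ is $-\sum_{j<n}\bar A_{j+1}(\omega)^{-1}\bar B(\theta^j\omega)$. Hence $\|M_n^{-1}\|\le C\sum_{j\le n}\bar e_j$. Since

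$$e_n(\omega)\bar e_j(\omega)\le e_{n-j}(\theta^j\omega)\,e_j(\omega)\bar e_j(\omega)\le C\rho^n,$$

we get (2.3).

In case (b), the series

$$\Gamma(\omega)=-\sum_{j\ge0}\bar A_{j+1}(\omega)^{-1}\bar B(\theta^j\omega)$$

converges uniformly and satisfies $\bar A\Gamma+\bar B=\Gamma\circ\theta$. The spaces $\{(v,\Gamma v+e):v\in\mathbb R^r,\ e\in E\}$ are therefore invariant. Let $\Pi$ project along them onto $\{0\}\times E^\perp$, so that $M=\bar A$.

On the kernel, $G$ keeps $v$ and replaces $e$ by $Ae+O(|v|)$. Thus $\|G_n|_{\ker\Pi}\|\le C+C\sum_{j\le n}e_{n-j}(\theta^j\omega)$. Multiplying by $\bar e_n(\omega)\le\bar e_j(\omega)\bar e_{n-j}(\theta^j\omega)$ gives (2.3). Q.E.D.

**Lemma 3.** *Assume (A2.1) and (A2.2). There is $a_*>0$ such that for each $\varepsilon>0$ the following holds for some $\delta>0$. Let $a_n\le a_*$ for all $n$, and $a_n\le\delta$ for $n\ge n_0$. Let $V$ be a Borel set of initial points with $\tau>N$, whose orbits use the same indices and stay within $\delta$ of one another up to time $N$. Then*

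$$|V|\le C\exp\{-N(Q_N(\varphi)-\varepsilon)\},\tag{2.4}$$

*where $Q_N$ is computed from any one point of $V$, and $C=C(\varepsilon,n_0)$.*

**Proof.** Fix $m$ so that the right side of (2.3) is at most $1/4$ for $n=m$. Decompose a vector as $v=p+e$ with $p=\Pi(\omega)v$, and define the cone $\mathcal K(\omega)=\{|e|\le\kappa|p|\}$.

The components of $G_m(\omega)v$ at $\theta^m\omega$ satisfy $p'=M_mp$ and $|e'|\le C|p|+\|G_m|_{\ker\Pi}\|\,|e|$. On the cone, this gives $|e'|\le(C+\kappa/4)|p'|$. Fix $\kappa$ so large that the right side is at most $\kappa|p'|/2$.

Suppose that a matrix $G'$ is within $\eta$ of $G_m(\omega)$, and that $\omega'\in\Omega$ is within $\eta$ of $\theta^m\omega$. By compactness, the following hold uniformly for small $\eta$.

1. $G'$ takes nonzero vectors of $\mathcal K(\omega)$ to nonzero vectors of $\mathcal K(\omega')$.
2. Let $P\subset\mathcal K(\omega)$ be a subspace whose dimension is the rank of $\Pi$. The map $\Pi(\omega)v\mapsto\Pi(\omega')G'v$, $v\in P$, has determinant of modulus $\exp\{\sum_{j<m}\varphi(\theta^j\omega)+o(1)\}$ as $\eta\to0$.

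Let $\omega$ be the path of the chosen point of $V$, and let $\omega_n\in\Omega$ be nearest to $\theta^n\omega$. Any limit of paths whose gains tend to zero is frozen. So $\omega_n$ is uniformly close to $\theta^n\omega$ when the gains from time $n$ on are small. Then $\omega_{n+m}$ is also close to $\theta^m\omega_n$.

For two orbits starting in $V$, the difference at time $n+1$ is obtained from the difference at time $n$ by multiplying by the mean of $\partial_zF_{i_n}(\cdot,a_n)$ over the segment joining them. That segment lies in the domain of $F_{i_n}$ when $\delta$ is small. Over $m$ steps, both differences and tangent vectors are therefore multiplied by matrices close to $G_m(\omega_n)$.

Choose $a_*$, independently of $\varepsilon$, so that properties 1 and 2 apply at all times when $\delta$ is small. For $n\ge n_0$, the errors tend to zero with $\delta$.

Put $N'=m\lfloor N/m\rfloor$. Let $W$ be an affine plane parallel to the range of $\Pi(\omega_0)$, and consider the map

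$$z_0\longmapsto\Pi(\omega_{N'})z_{N'},\qquad z_0\in V\cap W.$$

It is the restriction of a $C^1$ map, because the indices are fixed. It is injective by property 1, and its image is bounded. By property 2 and the continuity of $\varphi$, its Jacobian is at least $C^{-1}\exp\{N(Q_N(\varphi)-\varepsilon)\}$ if $\delta$ is small. The first $n_0$ and the last $m$ steps affect only $C$.

The change of variables formula now bounds the volume of $V\cap W$ by the right side of (2.4). Integrate over the parallel planes. In case (b) each plane lies in a section $\{X_0=x\}$, and we integrate within that section. Q.E.D.

**Proof of Theorem 1.** Call a probability measure $\nu$ on $Y^\infty$ *excluded* if there are an open neighborhood $U$ of $\nu$ and $c,\bar a>0$ such that

$$|\{\tau>N,\ Q_N\in U\}|\le C(n_0)e^{-cN}$$

for all gain sequences as in the theorem. Let $\mathcal E$ consist of the measures which are not excluded. It is compact. A finite cover of the compact set $\{\operatorname{dist}(\cdot,\mathcal E)\ge\varepsilon\}$ gives (2.2).

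For small $\bar a$ and large $N$, every $Q_N$ is close to $\mathcal M$. So measures outside $\mathcal M$ are excluded. It remains to exclude $\nu\in\mathcal M$ when $h=h(\nu)<\nu(\varphi)-4\varepsilon$ for some $\varepsilon>0$.

Take $\delta$ from Lemma 3. Partition $Y$ into $k$ Borel sets, each with a single index, of diameter less than $\delta$, and with boundary null for the marginal of $\nu$. This codes paths by sequences of $k$ symbols. The coded process has entropy at most $h$. Hence there are $\ell$ and a strictly positive probability vector $p$ on words of length $\ell$ such that

$$\psi(\omega)=-\log p(\text{first $\ell$ symbols of }\omega)$$

satisfies $\nu(\psi)<\ell(h+\varepsilon)$. The function $\psi$ is nonnegative, bounded and $\nu$-almost everywhere continuous. Choose $U$ so that $Q(\psi)<\ell(h+\varepsilon)$ and $Q(\varphi)>\nu(\varphi)-\varepsilon$ for $Q\in U$.

If $Q_N\in U$, then for some residue $j$ modulo $\ell$,

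$$\sum_{n\equiv j,\ n\le N-\ell}\psi(\theta^n\omega)<N(h+\varepsilon).$$

The product of $p$ over the corresponding disjoint blocks thus exceeds $e^{-N(h+\varepsilon)}$. At most $e^{N(h+\varepsilon)}$ sequences of blocks can have this property. At most $2\ell$ of the symbols at times $0,\dots,N$ lie outside the blocks.

The set $\{\tau>N,\ Q_N\in U\}$ therefore splits into at most $\ell k^{2\ell}e^{N(h+\varepsilon)}$ sets to which Lemma 3 applies. Each has measure at most $Ce^{-N(\nu(\varphi)-2\varepsilon)}$. The total is at most $Ce^{-\varepsilon N}$, so $\nu$ is excluded. Q.E.D.

**Constant gain.** Let $a_n\equiv a$, fix $t_*<\infty$, and let $x^a(\cdot)$ interpolate linearly the values $X_n$ at the times $na$. Distances between paths are uniform distances on $[0,t_*]$.

Call $x:[0,t_*]\to H$ *admissible* if there are $s\le t_*$ and a measurable family $\nu_t\in\mathcal M_{x(t)}$ with the following properties:

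- $x(t)=x(0)+\int_0^t\nu_u(f)\,du$ for $t\le s$.
- Inequality (1.4) holds for $t\le s$.
- If $s<t_*$, then $x(s)\in\partial H$ and $x$ is constant on $[s,t_*]$.

Define

$$\mathcal C(x)=\{\nu(f):\ \nu\in\mathcal M_x,\ h(\nu)=\nu(\varphi)\}.$$

**Theorem 4.** *Assume (A2.1) and (A2.2). For each $\varepsilon>0$ there is $c>0$ such that, for all small $a$,*

$$\big|\{x^a\text{ is farther than }\varepsilon\text{ from every admissible path}\}\big|\le e^{-c/a}.\tag{2.5}$$

*If (A2.3) also holds, then each $\mathcal C(x)$ is nonempty, and every admissible path satisfies*

$$\dot x\in\mathcal C(x)\tag{2.6}$$

*almost everywhere on $[0,s]$. If, moreover, each $\mathcal C(x)$ is a single point $\bar f(x)$, then $\bar f$ is continuous.*

**Proof.** Call an initial point $\eta$-good if $\operatorname{dist}(Q_N,\mathcal E)<\eta$ whenever $\eta/a\le N<\tau$. Summing (2.2) shows that the other points have measure at most $Ce^{-c\eta/a}$ for small $a$. It suffices to find $\eta$ such that no $\eta$-good point belongs to the set in (2.5) when $a\le\eta$.

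If there is no such $\eta$, take a sequence of counterexamples with $a\le\eta\to0$. Along a subsequence, $x^a\to x$ uniformly, $\min(a\tau,t_*)\to s$, and the measures

$$\sum_{na<t_*}a\,\delta_{(na,\,\theta^n\omega)}\tag{2.7}$$

converge weakly. The time marginal of the limit is Lebesgue measure, so the limit has the form $dt\,\nu_t(d\omega)$.

We argue as in [1]. For almost every $t$, $\nu_t$ is carried by $\Omega_{x(t)}$. Integrate $\chi(t)[\psi(\theta\omega)-\psi(\omega)]$ against (2.7), with $\chi$ smooth and $\psi$ continuous. Summation by parts shows that the result tends to zero, so $\nu_t$ is invariant. Since $f$ is continuous on $Y^\infty$, the recursion gives $x(t)=x(0)+\int_0^t\nu_u(f)\,du$ for $t\le s$. The condition at time $s$ follows from the definition of $\tau$.

For $0<t<s$, goodness gives

$$\frac1t\int_0^t\nu_u\,du=\lim Q_{\lfloor t/a\rfloor}\in\mathcal E.$$

Jacobs' theorem yields (1.4). Hence $x$ is admissible, which is a contradiction. This proves (2.5).

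Under (A2.3) the integrand in (1.4) is nonpositive. It therefore vanishes almost everywhere, which proves (2.6).

Next apply Theorem 1 with zero gains to the initial points with $|X_0-x|\le\eta$. They have positive measure, so $\mathcal E$ contains a measure whose slow coordinate stays within $\eta$ of $x$. Letting $\eta\to0$ shows that $\mathcal E$ meets $\mathcal M_x$. Thus $\mathcal C(x)$ is nonempty. If it is always a single point, the graph of $\bar f$ is the compact set $\{(x,\nu(f)):\nu\in\mathcal E\cap\mathcal M_x\}$, and $\bar f$ is continuous. Q.E.D.

In particular, the conclusion holds with probability tending to one for any initial density bounded by $e^{o(1/a)}$.

**The infinite time interval.** Put $t_n=\sum_{j<n}a_j$. Let $x^n(\cdot)$ interpolate linearly the values $X_j$ at the times $t_j-t_n$, $j\ge n$. Let $\mathcal S$ be the set of solutions of (2.6) on $[0,t_*]$ with values in $H$.

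**Theorem 5.** *Assume (A2.1) to (A2.3).*

*(i) Let $a_n\le a_*$ be nonincreasing, with $na_n$ bounded away from $0$ and $\infty$ for $n\ge1$. For almost every initial point with $\tau=\infty$, $\operatorname{dist}(x^n,\mathcal S)\to0$.*

*(ii) Given $\varepsilon>0$, let $a_n\equiv a>0$ be sufficiently small. For almost every initial point with $\tau=\infty$, the set of $n$ with $\operatorname{dist}(x^n,\mathcal S)>\varepsilon$ has upper density at most $\varepsilon$.*

**Proof.** Extend $\Delta(\nu)=\nu(\varphi)-h(\nu)$ by homogeneity to finite invariant measures. It is nonnegative, it commutes with mixtures, and it vanishes on $\mathcal E$. So it vanishes at every invariant measure dominated by a multiple of a member of $\mathcal E$.

Put

$$\mu^n=\sum_{j\ge n,\ t_j-t_n<t_*}a_j\,\delta_{(t_j-t_n,\ \theta^j\omega)}.$$

As the gains tend to zero, every limit of $(x^n,\mu^n)$ has the form $(x,\,dt\,\nu_t)$, with $\nu_t\in\mathcal M_{x(t)}$ and $\dot x=\nu_t(f)$. The argument is the one following (2.7); monotonicity of the gains controls the summation by parts. Such a limit has $x\in\mathcal S$ if $\Delta(\int\nu_t\,dt)=0$.

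(i) By (2.2) and the Borel–Cantelli lemma, $\operatorname{dist}(Q_N,\mathcal E)\to0$ almost everywhere on $\{\tau=\infty\}$. There is an integer $k$ such that $\mu^n$ involves only indices $j<kn$. Its weights are at most $C/n$. Its marginal on $Y^\infty$ is therefore at most $CQ_{kn}$. In any limit, $\int\nu_t\,dt\le C\nu$ for some $\nu\in\mathcal E$, and so $x\in\mathcal S$.

(ii) For each $\eta>0$ and all small $a$, the same lemma gives $\limsup_N\operatorname{dist}(Q_N,\mathcal E)\le\eta$ almost everywhere on $\{\tau=\infty\}$. If (ii) fails, we can therefore choose gains $a\to0$, orbits and integers $N$ such that $aN\to\infty$, $Q_N\to\nu\in\mathcal E$, and at least $\varepsilon N$ indices $n<N$ satisfy $\operatorname{dist}(x^n,\mathcal S)>\varepsilon$.

Select one of these indices uniformly at random. The expected marginal of $\mu^n$ on $Y^\infty$ is at most $(t_*/\varepsilon)Q_N$, up to a measure of vanishing mass. Any limit in law of $(x^n,\mu^n)$ thus satisfies $\mathbb E\int\nu_t\,dt\le(t_*/\varepsilon)\nu$. Hence $x\in\mathcal S$ with probability one. This contradicts $\operatorname{dist}(x,\mathcal S)\ge\varepsilon$. Q.E.D.

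## 3. The Case without a Splitting

Without (A2.2), the frozen derivatives need not control the expansion of the coupled system. For $C^\infty$ branches, an entropy inequality remains true if the expansion is measured along the actual orbit. The volume estimate below follows Kozlovski's use [17] of Yomdin's theorem. Burguet [18] proved related inequalities for a single map.

On $\{\tau>N\}$ define

$$J_N=\max_{0\le k\le r+d}\Big\|\wedge^k\frac{\partial z_N}{\partial z_0}\Big\|,\qquad L_N=\frac1N\log J_N,$$

where the derivative is that of the composition of the branches used. The $L_N$ are nonnegative and uniformly bounded.

**Theorem 6.** *Assume (A2.1), with all $f_i$ and $T_i$ of class $C^\infty$. There is a compact set $\mathcal E'$ of pairs $(\nu,L)$, with $\nu\in\mathcal M$ and $L\le h(\nu)$, such that the following holds. For each $\varepsilon>0$ there are $C,c,\bar a>0$ such that, whenever $\sup_na_n\le\bar a$,*

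$$\operatorname{vol}\{\tau>N,\ \operatorname{dist}((Q_N,L_N),\mathcal E')\ge\varepsilon\}\le Ce^{-cN}.$$

**Proof.** Let $B_1,B_2$ be the balls of radii $1,2$ about the origin of $\mathbb R^{r+d}$, and fix an order $s$. Call $\gamma:[0,1]^k\to B_2$ a chart if its derivatives of orders $1$ to $s$ have norm at most one.

We use the following form of Yomdin's theorem [16, Theorem 2.1]. Let $\gamma$ be a chart, and let $\Phi:B_2\to\mathbb R^{r+d}$ have derivatives of orders $1$ to $s$ bounded by $D\ge2$. Then $(\Phi\circ\gamma)^{-1}(B_1)$ is covered by the images of at most $C_sD^{3k/s}$ maps $\psi:[0,1]^k\to[0,1]^k$ of class $C^s$, for each of which $\Phi\circ\gamma\circ\psi$ is a chart. The constant $C_s$ depends only on $s$ and the dimensions.

Let $V$ be as in Lemma 3, and choose a reference orbit from it. Center each block of $m$ steps on this orbit and magnify by $1/\delta$. The resulting maps have derivatives of orders $1$ to $s$ bounded by $D_0^m$, provided $\delta$ is small in terms of $m$ and $s$. Here $D_0\ge2$ is independent of $m$ and $s$. The rescaled orbits from $V$ remain in $B_1$.

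Let $W$ be an affine plane parallel to $k$ coordinate axes. Cover the rescaled set $V\cap W$ by a bounded number of affine charts, and apply Yomdin's theorem to each block in turn. This produces at most $C(C_sD_0^{3km/s})^{N/m}$ charts. Given $\varepsilon>0$, choose $s$, then $m$, then $\delta$, to make this number at most $Ce^{\varepsilon N}$.

Each chart has bounded $k$-volume, counted with multiplicity. By the area formula, the integral over $V\cap W$ of the $k$-dimensional Jacobian of $z_N|_W$ is at most $Ce^{\varepsilon N}$. Integrate over parallel planes, and sum over the choices of axes and over $k$. This gives

$$\int_VJ_N\,dz_0\le Ce^{\varepsilon N}.\tag{3.1}$$

Now repeat the proof of Theorem 1 for pairs $(\nu,L)$. Suppose that $L>h(\nu)+4\varepsilon$. By (3.1), the part of $V$ where $L_N>L-\varepsilon$ has volume at most $Ce^{-N(L-2\varepsilon)}$. As before, at most $Ce^{N(h(\nu)+\varepsilon)}$ sets $V$ are needed. So the pair is excluded. Q.E.D.

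**Remark.** Suppose that there is one branch, and let $\chi^+(\nu)$ be the mean sum of the positive Lyapunov exponents of the frozen system. Ruelle's inequality [19] states that $h\le\chi^+$. On $\mathcal E'$ we get

$$0\le\chi^+(\nu)-h(\nu)\le\chi^+(\nu)-L.$$

So Pesin's formula $h=\chi^+$ can fail for a limit measure only to the extent that the coupled orbit expands less than the frozen exponents predict. Theorem 6 does not rule out such a loss.

## 4. Examples

### 4a. The Lorenz system under feedback

Consider (1.2), with $b$ of class $C^2$ and $g$ of class $C^1$. Let $H$ and $S$ be as in (A2.1), with $H$ connected, and let $\Phi_x^t$ be the flow of $b(x,\cdot)$. Suppose that $\Phi_x^t(S)$ lies in the interior of $S$ for all $x\in H$ and $t>0$.

Assume that each $\Lambda_x=\bigcap_{t\ge0}\Phi_x^t(S)$ is *sectional hyperbolic*. Thus its equilibria are hyperbolic, and it has a dominated splitting $E^s\oplus E^{cu}$ with $\dim E^{cu}\ge2$. The bundle $E^s$ is uniformly contracted, and area in every 2-plane of $E^{cu}$ is uniformly expanded. Individual vectors of $E^{cu}$ need not expand.

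An SRB measure is a flow invariant probability which has a positive exponent almost everywhere and absolutely continuous conditional measures on unstable manifolds. We use three known facts.

- For $C^2$ systems, Pesin's formula implies this absolute continuity [20].
- A transitive $C^2$ sectional hyperbolic attractor has exactly one SRB measure [22], [23].
- For parameters near $(10,28,8/3)$, the Lorenz equations have a common trapping region whose attractor is transitive and sectional hyperbolic [24], [25].

**Theorem 7.** *Under these hypotheses, the time one map of (1.2) satisfies (A2.1), (A2.2a) and (A2.3), and*

$$\mathcal C(x)\subset\Big\{\int g(x,\xi)\,\mu(d\xi):\ \mu\text{ is an SRB measure on }\Lambda_x\Big\}.$$

*Suppose also that each $\Lambda_x$ is transitive, with SRB measure $P^x$. Given $\varepsilon,t_*>0$, there is $c>0$ such that the following holds for small $a$, outside a subset of $H\times S$ of volume at most $e^{-c/a}$. On $[0,t_*]$, the path $X(t/a)$, stopped as in Section 2, is within $\varepsilon$ of a solution of*

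$$\dot x=\int g(x,\xi)\,P^x(d\xi),$$

*possibly stopped on $\partial H$. This applies to the Lorenz equations when their parameters are $C^2$ functions of $X$ with values near the classical ones.*

**Proof.** The time one map has the form (2.1), with one branch and

$$f(x,\xi,0)=\int_0^1g(x,\Phi_x^t\xi)\,dt.$$

It satisfies (A2.1).

The bundle $E^s$ extends to a continuous invariant bundle $E$ near $\Lambda_x$, with the contraction and domination estimates [21]. It is constructed from strict cone inequalities, which persist for nearby $x$. For those $x$, every orbit from $S$ enters the neighborhood in a bounded time and stays there. Pulling back defines $E$ on $S$. By compactness of $H$, it is jointly continuous and the constants are uniform. This gives (A2.2a). For invariant $\nu$, $\nu(\varphi)$ is the mean sum of the exponents on $E^{cu}$.

Identify $\nu\in\mathcal M_x$ with an invariant measure of $\Phi_x^1$, and put $\mu=\int_0^1(\Phi_x^t)_*\nu\,dt$. Then $\mu$ is flow invariant, $h(\mu)=h(\nu)$, $\mu(\varphi)=\nu(\varphi)$, and $\mu(g)=\nu(f)$.

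Consider an ergodic component of $\mu$. If it sits at an equilibrium, its entropy is zero, while area expansion makes its integral of $\varphi$ positive.

Otherwise the flow direction gives a zero exponent, which must be one of the exponents on $E^{cu}$. Any two of these have positive sum, so all the others are positive. The integral of $\varphi$ then equals $\chi^+$, and Ruelle's inequality applies. This proves (A2.3).

If $h(\nu)=\nu(\varphi)$, almost every component is of the second kind and satisfies Pesin's formula. Hence $\mu$ is an SRB measure. The remaining assertions follow from Theorem 4. Q.E.D.

### 4b. Maps with moving break points

In both of the following classes, $f$ is $C^1$ on each piece and may jump between pieces.

*Interval maps.* Let $S$ be a compact interval, divided at interior break points $c_1(x)<\dots<c_k(x)$ which are continuous in $x$. The $K_i$ are the resulting closed pieces. The branches $T_i(x,\xi)$ are $C^2$, map their pieces into $S$, and satisfy $|\partial_\xi T_i|\ge\lambda>1$.

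Define a $k\times k$ matrix $R_x$ as follows. Start at $c_j(x)$ with either of the two adjacent branches, and follow the frozen orbit. If the next break point which it meets is $c_l(x)$, add to $R_x(j,l)$ the reciprocal of the absolute derivative along this excursion. We assume that

$$R_x\text{ has spectral radius less than }1\text{ for every }x\in H.\tag{4.1}$$

This holds if $\lambda>2$, or if no frozen path returns to a break point from which it started. It also holds for $\beta\xi\bmod1$ with $1<\beta<2$, where only one branch can return. For tent maps of slope in $(\sqrt2,2]$ it holds because a return takes at least two steps.

*Lozi maps.* Let $\xi=(u,v)$ and

$$T(x,\xi)=(1-\alpha|u|+\beta v,\ u),$$

where $\alpha,\beta$ are $C^1$ functions of $x$. The pieces are $\{u\le0\}$ and $\{u\ge0\}$. Assume that these maps send a common set $S$ as in (A2.1) into itself, and that on $H$

$$0<|\beta|<1,\quad \alpha>1+|\beta|,\quad \alpha^2-\alpha\ne1+\beta,\quad \lambda:=\tfrac12\Big(\alpha+\sqrt{\alpha^2-4|\beta|}\Big)>2^{2/5}.\tag{4.2}$$

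For example, (4.2) holds near $(\alpha,\beta)=(1.7,0.1)$, and there one can take $S=[-1.2,1.2]^2$.

For a Lozi map, the past indices of a two-sided path determine an unstable line containing $\xi_0$; this is shown below. We call an invariant measure SRB if the conditional law of $\xi_0$, given these indices, is absolutely continuous on that line.

**Theorem 8.** *Interval maps satisfying (4.1), and Lozi maps satisfying (4.2), satisfy (A2.2b) and (A2.3). Every element of $\mathcal C(x)$ is the mean of $f(x,\cdot)$ under an absolutely continuous invariant measure in the first case, and under an SRB measure in the second. Theorems 4 and 5 therefore apply for every initial value $X_0$. When that measure is unique for each $x$, the limit equation is (1.3).*

For interval maps, the relation between the entropy formula and absolute continuity is due to Ledrappier [26]. We give a proof which covers both classes and includes the paths through break points. Step 3 uses the standard decomposition by the last long piece, as in [27].

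**Proof.** *Step 1: the splitting.* For interval maps take $E=\{0\}$. The forward indices determine the path.

For Lozi maps, tangent vectors $(y_n,y_{n-1})$ obey

$$y_{n+1}=\epsilon_n\alpha y_n+\beta y_{n-1},\tag{4.3}$$

where $\epsilon_n=\pm1$ is determined by $i_n$. Note that $\lambda=\alpha-|\beta|/\lambda$.

The maps $s\mapsto\beta/(s-\epsilon_n\alpha)$ contract $[-|\beta|/\lambda,|\beta|/\lambda]$ into itself. So the future indices determine, continuously, an invariant line $E$ spanned by $(s,1)$. It satisfies $e_n\le C(|\beta|/\lambda)^n$. Since $|\det A|=|\beta|$, we get $\bar e_n\le C\lambda^{-n}$. This proves (A2.2b).

Similarly, the maps $q\mapsto1/(\epsilon_n\alpha+\beta q)$ contract $[-1/\lambda,1/\lambda]$ into itself. Segments with slopes in this interval have their horizontal length stretched by at least $\lambda$ at each step. The past indices select one such slope $q$. The direction $(1,q)$ is uniformly transverse to $E$.

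Because $\alpha>1+|\beta|$, taking suprema in (4.3) shows that a solution bounded on all integers is zero. The same holds for a solution bounded on $n\le0$ with $y_0=0$. Thus the two-sided index sequence determines the path, and the past indices confine $\xi_0$ to a line of slope $q$.

*Step 2: the branching is weaker than the expansion.* Fix $x$. In the Lozi case, enlarge the pieces to the two closed halves of a square containing $S$, and measure segments by horizontal length. The cylinder of a word $w$ of indices is the set of points which can follow $w$. It is compact and convex. Let $\bar p(w)$ be the largest reciprocal stretching factor along $w$, over its cylinder and the allowed slopes.

We claim that, for some $m$ and $\gamma<1$,

$$\sum_{\substack{w\text{ of length }m\\ \xi\text{ in the cylinder of }w}}\bar p(w)\le\gamma\qquad\text{for every }\xi.\tag{4.4}$$

For interval maps, give each step the weight $(1+\eta)/|\partial_\xi T_i|$. For small $\eta$, this weight is bounded below one by a fixed margin, and the excursion matrix still has spectral radius below one. A finite path consists of an initial part, excursions between break points, and a final part. It branches only at break points. The total weight of all finite paths from $\xi$ is thus bounded uniformly in $\xi$. Distortion on cylinders is bounded, since the branches are $C^2$ and expanding. The sum in (4.4) is therefore at most $C(1+\eta)^{-m}$.

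For Lozi maps, a path branches only when $u_n=0$.

- If $u_0=u_1=0$, the next three values are $1$, $1-\alpha$ and $1+\beta+\alpha-\alpha^2$. None is zero.
- If $u_0=u_2=0$, then $|u_1|=1/\alpha$. Hence $u_3\ge1-|\beta|/\alpha>1/\alpha$, and $u_4<0$.

So a gap of one between zeros is followed by a gap of at least four, and a gap of two by a gap of at least three. There are at most $2m/5+2$ zeros in $m$ steps. The sum in (4.4) is at most $4(2^{2/5}/\lambda)^m$. This proves the claim.

There are finitely many cylinders of length $m$. By compactness, there is $\delta>0$ such that those which meet a given segment of length at most $\delta$ have a common point. Their weights $\bar p$ sum to at most $\gamma$.

*Step 3: a weighted count.* Let $W$ be the interval $S$, or a segment of allowed slope in the square. Let $W_w$ be its intersection with the cylinder of $w$, and consider only words for which this is nonempty. Let $p(w)$ be the largest reciprocal stretching factor on $W_w$.

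For words of length $n$, the segments $W_w$ have disjoint interiors and lengths at most $C\lambda^{-n}$. Call $w$ *long* if the image of $W_w$ after $n$ steps has length greater than $\delta$. Bounded distortion gives $p(w)\le C\operatorname{length}(W_w)$ for long words. The extensions of any $w$ by $m$ symbols have total weight at most $Cp(w)$. By Step 2, this total is at most $\gamma p(w)$ if $w$ is not long.

For compact $Z\subset W$, let $\mathcal A_j(Z)$ be the set of words of length $jm$ for which $W_w$ meets $Z$. Group these words by their last long prefix whose length is a multiple of $m$. This gives

$$p(\mathcal A_j(Z))\le C\gamma^j+C\sum_{l=1}^j\gamma^{j-l}\operatorname{length}\{\xi\in W:\operatorname{dist}(\xi,Z)\le C\lambda^{-lm}\}.\tag{4.5}$$

The right side is bounded uniformly in $j$, $W$ and $Z$. It tends to zero if $Z$ has length zero.

*Step 4: entropy.* Let $\nu\in\mathcal M_x$, and extend it to two-sided paths. Condition on the past indices. Let $W$ be $S$, or the part of the unstable line inside the square. Let $\pi(w)$ be the conditional probability that the next $n=jm$ indices form the word $w$. Put

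$$I_j=\sum_w\pi(w)\log\frac{\pi(w)}{p(w)}.$$

The indices determine the path, so the expected entropy of $\pi$ is $nh(\nu)$. Also, $-\log p(w)$ is at most the logarithm of the actual stretching factor. That logarithm is a stationary sum which differs by a bounded amount from the sum of $\varphi$. Its mean is therefore $n\nu(\varphi)$. Hence

$$\mathbb E I_j\le n\,[\nu(\varphi)-h(\nu)].$$

Jensen's inequality and (4.5), with $Z=W$, give $I_j\ge-C$. Letting $j\to\infty$ proves (A2.3).

Suppose now that $h(\nu)=\nu(\varphi)$. By Fatou's lemma, $\liminf_jI_j<\infty$ for almost every past. Fix such a past, and let $Z\subset W$ be compact and of length zero. The log sum inequality gives

$$\pi(\mathcal A_j(Z))\,\log\frac1{p(\mathcal A_j(Z))}\le I_j+C.$$

By (4.5), $\liminf_j\pi(\mathcal A_j(Z))=0$. So the conditional probability that $\xi_0\in Z$ is zero, and the conditional law of $\xi_0$ is absolutely continuous on $W$.

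In particular, the marginal of $\xi_0$ gives no mass to the boundaries between pieces. It is thus invariant for $T(x,\cdot)$, and $\nu(f)$ is the mean of $f(x,\cdot)$ under it. Q.E.D.

### 4c. Two limiting examples

*The threshold in (4.1) cannot be raised.* The mechanism is that of Keller's example [28], with the perturbation supplied by the feedback. Take $1<\lambda<2$, $H=[-\frac18,\frac18]$, $S=[-\frac34,\frac54]$, and

$$T(x,\xi)=x+\lambda\operatorname{dist}(\xi-x,\mathbb Z).$$

The break point $\xi=x$ is fixed, and $R_x$ has spectral radius $2/\lambda$. This is arbitrarily close to one.

In the variable $y=\xi-x$, every absolutely continuous invariant measure is carried by the core $[\lambda-\lambda^2/2,\ \lambda/2]$ of the tent map. Let $f$ be a smooth function of $y$ which vanishes on the core and equals one near zero. Equation (1.3) is then $\dot x=0$.

If $|y_n|\le a$, however, then $y_{n+1}=\lambda|y_n|-a\in[-a,a]$. So an interval of initial points of length $2a$ gives $X_n=X_0+na$ until the exit from $H$. The exponential bound for approximation by (1.3) fails.

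*Inequality (1.4) cannot be made pointwise.* Take $T(x,\xi)=e^x\tanh\xi$, $f=1$, $H=[-1,2]$ and $S=[-e^2,e^2]$. Condition (A2.2a) holds with $E=\{0\}$. Start at $X_0=x_0<0$. Since

$$|\xi_n|\le|\xi_0|\exp\sum_{j<n}X_j,$$

the measure $\nu_t$ is concentrated at $\xi=0$ for $0<t<2|x_0|$, whatever $\xi_0$ may be. The integrand in (1.4) is $-(x_0+t)$. It is negative on the second half of this interval, and the integral returns to zero exactly at $t=2|x_0|$. Here (1.4) gives the exact length of the delay.

## REFERENCES

[1] H. J. Kushner, A. Shwartz, "An invariant measure approach to the convergence of stochastic approximations with state dependent noise", LCDS Report 82-15, Brown University, 1982; SIAM J. Control Optim., 22, 1984.

[2] D. V. Anosov, "Averaging in systems of ordinary differential equations with rapidly oscillating solutions", Izv. Akad. Nauk SSSR Ser. Mat., 24, 1960.

[3] Y. Kifer, "Averaging principle for fully coupled dynamical systems and large deviations", Ergodic Theory Dynam. Systems, 24, 2004.

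[4] Y. Kifer, "Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging", Mem. Amer. Math. Soc., 201, 2009; arXiv:0710.2405.

[5] Y. Kifer, "Another proof of the averaging principle for fully coupled dynamical systems with hyperbolic fast motions", Discrete Contin. Dyn. Syst., 13, 2005.

[6] V. I. Bakhtin, "Cramér asymptotics in the averaging method for systems with fast hyperbolic motions", Proc. Steklov Inst. Math., 244, 2004.

[7] D. Dolgopyat, "Averaging and invariant measures", Moscow Math. J., 5, 2005.

[8] J. De Simoi, C. Liverani, "Limit theorems for fast-slow partially hyperbolic systems", Invent. Math., 213, 2018.

[9] A. Korepanov, Z. Kosloff, I. Melbourne, "Averaging and rates of averaging for uniform families of deterministic fast-slow skew product systems", Studia Math., 238, 2017; arXiv:1509.06772.

[10] L.-S. Young, "Some large deviation results for dynamical systems", Trans. Amer. Math. Soc., 318, 1990.

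[11] G. Keller, *Equilibrium States in Ergodic Theory*, Cambridge University Press, 1998.

[12] E. Catsigeras, M. Cerminara, H. Enrich, "The Pesin entropy formula for $C^1$ diffeomorphisms with dominated splitting", Ergodic Theory Dynam. Systems, 35, 2015.

[13] S. Crovisier, D. Yang, J. Zhang, "Empirical measures of partially hyperbolic attractors", Comm. Math. Phys., 375, 2020.

[14] W. Cowieson, L.-S. Young, "SRB measures as zero-noise limits", Ergodic Theory Dynam. Systems, 25, 2005.

[15] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.

[16] Y. Yomdin, "Volume growth and entropy", Israel J. Math., 57, 1987.

[17] O. S. Kozlovski, "An integral formula for topological entropy of $C^\infty$ maps", Ergodic Theory Dynam. Systems, 18, 1998.

[18] D. Burguet, "Entropy of physical measures for $C^\infty$ dynamical systems", Comm. Math. Phys., 375, 2020.

[19] D. Ruelle, "An inequality for the entropy of differentiable maps", Bol. Soc. Brasil. Mat., 9, 1978.

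[20] F. Ledrappier, L.-S. Young, "The metric entropy of diffeomorphisms, Part I", Ann. of Math., 122, 1985.

[21] V. Araújo, I. Melbourne, "Existence and smoothness of the stable foliation for sectional hyperbolic attractors", Bull. London Math. Soc., 49, 2017.

[22] V. Araújo, M. J. Pacifico, E. R. Pujals, M. Viana, "Singular-hyperbolic attractors are chaotic", Trans. Amer. Math. Soc., 361, 2009.

[23] R. Leplaideur, D. Yang, "SRB measures for higher dimensional singular partially hyperbolic attractors", Ann. Inst. Fourier, 67, 2017.

[24] W. Tucker, "A rigorous ODE solver and Smale's 14th problem", Found. Comput. Math., 2, 2002.

[25] C. A. Morales, M. J. Pacifico, E. R. Pujals, "Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers", Ann. of Math., 160, 2004.

[26] F. Ledrappier, "Some properties of absolutely continuous invariant measures on an interval", Ergodic Theory Dynam. Systems, 1, 1981.

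[27] M. F. Demers, C. Liverani, "Stability of statistical properties in two-dimensional piecewise hyperbolic maps", Trans. Amer. Math. Soc., 360, 2008.

[28] G. Keller, "Stochastic stability in some chaotic dynamical systems", Monatsh. Math., 94, 1982.

[29] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I", Differential Equations, 23, 1987.
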